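\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cp}{\mathbb{C}\mathrm{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Non-asymptotic Confidence Sets for the True Projective Shape:\\
$2d+3$ Landmarks are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scene of $k$ landmarks in $\R^d$, $d\ge2$, is observed repeatedly through unknown projective cameras, with independent centred errors of unknown distributions. No mean of the observed shapes is consistent for the shape of the scene. We show that this shape is nevertheless identifiable if and only if $k\ge 2d+3$. In that case there is a closed-form estimator, and there are frame-free, non-asymptotic confidence sets which shrink at the rate $n^{-1/2}$. With $2d+2$ landmarks a finite ambiguity remains, and with fewer, every shape can produce pure noise. The three cases correspond to an intersection of quadrics being of general type, Calabi--Yau or Fano. The method also recovers spatial scenes from planar photographs.
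\end{abstract}

\section{Introduction and definitions}

Photographs of a flat object taken from different positions differ by projective transformations. What they share is the projective shape of the landmarks on the object, and this is the quantity of interest when scenes are compared using uncalibrated cameras \citep{MP,KM12}. Since landmarks are never located exactly, one takes many photographs in the hope that the errors average out.

Let $d\ge2$, $p=d+1$ and $k\ge d+3$. For $y\in\R^d$ write $\tilde y=(1,y)\in\R^p$, with coordinates numbered $0,\dots,d$. A \emph{scene} is a tuple $x=(x_1,\dots,x_k)$ of points in $\R^d$ such that any $p$ of the vectors $\tilde x_i$ are linearly independent. It is \emph{convex} if every $x_i$ is a vertex of the convex hull. Two scenes have the same \emph{shape} if a projective transformation maps one to the other. A \emph{camera} for $x$ is an invertible $p\times p$ matrix $g$, with top row $\ell$ and remaining rows $m$, which has the scene in front of it, i.e.\ $\ell\tilde x_i>0$ for all $i$. It acts by
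\begin{equation*}
g\cdot x_i=\frac{m\tilde x_i}{\ell\tilde x_i},\qquad g\cdot x=(g\cdot x_1,\dots,g\cdot x_k).
\end{equation*}
We use this notation for any matrix $g$ for which the denominators do not vanish. An \emph{image} of $x$ is a random tuple $Y=(Y_1,\dots,Y_k)$ for which there is a random camera $g$ such that
\begin{equation*}
Y_1,\dots,Y_k\text{ are independent given }g,\qquad \E(Y_i\mid g)=g\cdot x_i .
\end{equation*}
The errors may thus be skewed and anisotropic, and their laws may depend on the landmark and on the camera. Two scenes are \emph{confusable} if they have bounded images with the same distribution.

The established way of averaging is to compute the shape of each image and to take a mean of these shapes. \citet{MP} choose $d+2$ landmarks as a frame and use the extrinsic mean on the resulting product of projective spaces; see \citep{PLS,APP} for spatial and oriented versions, and \citep{KM12,HKK} for descriptions of shape without a frame. By projecting a Chebyshev ball, \citet{HK} obtained confidence sets for this mean which are valid for every distribution and sample size.

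The mean of the observed shapes, however, need not be the shape of the scene. Each image brings its own nuisance parameter, as in the examples of \citet{NS}, and the resulting bias is well known for similarity shapes \citep{Lele,KM97,MHP}. The consistent corrections known to us, in shape analysis as well as in computer vision \citep{KMV}, rest on a model for the errors or their covariance. We will see that in the present setting every method which uses only the shapes of the images is inconsistent (Proposition~\ref{bias}).

In this article, we ask for confidence sets for the shape of $x$ itself, and determine when consistent ones exist. For a $p$-tuple $B$ of indices let $[B]_y=\det(\tilde y_i)_{i\in B}$. The shape is described by the cross ratios
\begin{equation}\label{cross}
\chi(x)=\frac{[Aai]_x\,[Abj]_x}{[Aaj]_x\,[Abi]_x},
\end{equation}
where $A$ consists of $d-1$ indices and $a,b,i,j$ are four others. Suppose that $k\ge2d+3$, so that there is a tuple $K$ of $d$ further indices. Then (Theorem~\ref{ident})
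\begin{equation*}
\chi(x)=\frac{\E\bigl([Aai]_Y[Kj]_Y\bigr)\;\E\bigl([Abj]_Y[Ki]_Y\bigr)}{\E\bigl([Aaj]_Y[Ki]_Y\bigr)\;\E\bigl([Abi]_Y[Kj]_Y\bigr)}
\end{equation*}
holds exactly for every bounded image. This gives an estimator, and confidence sets of size $n^{-1/2}$ for samples of $n$ images (Proposition~\ref{size}).

Our main result is that no method can do with fewer landmarks (Theorem~\ref{main}). For $k=2d+2$, two convex scenes are confusable if and only if they define the same point on a certain sphere, and this happens for different shapes. For $k\le2d+1$, every shape belongs to a scene which has an image consisting of $k$ independent uniform points in a ball. Altogether,
\begin{equation*}
\text{the shape is identifiable if and only if } k\ge 2d+3 .
\end{equation*}
In the plane, for instance, five landmarks have a non-trivial shape, but seven are needed to recover it. For the proof, we turn any obstruction to confusing two scenes into a holomorphic tensor field on an intersection of $k-d-1$ quadrics in $\cp^{k-1}$. This manifold is Fano for $k\le2d+1$ and Calabi--Yau for $k=2d+2$, so that all such fields are known.

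We further show that in the plane the dependence of our sample size on a large noise level is optimal, and that five landmarks fail however small the noise is (Proposition~\ref{level}). In Section~\ref{spatial}, spatial scenes are recovered from planar photographs. We close with some open questions.

\section{Confidence sets for Euclidean means and true shapes}

Call a function on $(\R^d)^k$ \emph{multi-affine} if it is affine in each landmark separately. Such functions are the linear functionals of
\begin{equation*}
\Phi(y)=\tilde y_1\otimes\dots\otimes\tilde y_k .
\end{equation*}
Examples are the products $[B]_y[C]_y$ with $B$ and $C$ disjoint, which are classical invariants of $2p$ points \citep{DO}.

\begin{thm}\label{unbiased}
Let $Y$ be an image of $x$ with camera $g$. Then $\E(\Phi(Y)\mid g)=\Phi(g\cdot x)$. In particular, for disjoint $B$ and $C$,
\begin{equation*}
\E\bigl([B]_Y[C]_Y\mid g\bigr)=\frac{(\det g)^2}{\prod_{i\in B\cup C}\ell\tilde x_i}\;[B]_x[C]_x .
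\end{equation*}
\end{thm}

\begin{proof}
The first claim follows from conditional independence. For the second, note that $(1,g\cdot x_i)=g\tilde x_i/\ell\tilde x_i$.
\end{proof}

The unknown factor is positive and depends on $B$ and $C$ only through their union. Suppose $k\ge2p$, and let $I(y)\in\R^N$ list the products $[B]_y[C]_y$ over all unordered pairs of disjoint increasing $p$-tuples. For a set $S$ of $2p$ indices, let $I_S(y)$ be the block of entries with $B\cup C=S$. Then the Euclidean mean of $I_S(Y)$ points exactly in the direction of $I_S(x)$. In other words, the extrinsic mean on the sphere is free of bias here, provided that each direction $I_S(Y)/\|I_S(Y)\|$ is weighted by the length $\|I_S(Y)\|$.

Equip $\R^N$ with the root mean square norm. For a scene $\xi$, the subspace
\begin{equation*}
L(\xi)=\bigoplus_{S}\R\, I_S(\xi)\subseteq\R^N
\end{equation*}
depends only on the shape of $\xi$. Now consider $n$ images of $x$, all of whose $nk$ landmarks are independent given the $n$ cameras. Assume that each image satisfies
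\begin{equation}\label{bounds}
|g\cdot x_i|\le1,\qquad \E\bigl(|Y_i-g\cdot x_i|^2\mid g\bigr)\le\sigma^2,
\end{equation}
where conditional means and variances are understood given all cameras. The cameras are otherwise arbitrary. Let $\bar I_n$ be the sample mean of $I$. The Chebyshev argument of \citet{HK} now gives the following.

\begin{cor}\label{conf}
Let $\alpha\in(0,1)$, $\tau^2=\bigl((2+\sigma^2)^p-\sigma^{2p}\bigr)^2-4^p$ and $\varepsilon=\tau/\sqrt{\alpha n}$. Then
\begin{equation*}
D=\bigl\{\text{shapes }\xi\,:\,\dist(\bar I_n,L(\xi))\le\varepsilon\bigr\}
\end{equation*}
contains the shape of $x$ with probability at least $1-\alpha$.
\end{cor}

\begin{proof}
Condition on the cameras. For one image put $y=g\cdot x$ and expand $[B]_Y=\sum_{T\subseteq B}b_T$, where $b_T$ is the determinant with columns $(0,Y_i-y_i)$ for $i\in T$ and $\tilde y_i$ for $i\notin T$. Then $b_B=0$, and $\E b_T^2\le\sigma^{2|T|}2^{p-|T|}$ by Hadamard's inequality. Expand $[C]_Y=\sum_{T'}c_{T'}$ likewise. The products $b_Tc_{T'}$ are orthogonal, and only the one with $T=T'=\emptyset$ has non-zero mean. Summing over the others shows that $[B]_Y[C]_Y$ has variance at most $\tau^2$. Hence $\E\|\bar I_n-\E\bar I_n\|^2\le\tau^2/n$. Since $\E\bar I_n\in L(x)$ by Theorem~\ref{unbiased}, the claim follows from Markov's inequality.
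\end{proof}

The set $D$ involves no frame and is equivariant under relabelling of the landmarks. The constant $\tau$ does not depend on $k$; it is of order $\sigma$ for small and of order $\sigma^{2d}$ for large $\sigma$.

The weights $\|I_S(Y)\|$ are not projectively invariant, so $D$ is not a function of the shapes of the images. This cannot be avoided.

\begin{prop}\label{bias}
For every scene $x$ there is $\beta>0$ with the following property. For all small $\sigma>0$, there is a scene $x'$, obtained by moving $x_k$ by the distance $\beta\sigma^2$, and there are images $Y$ of $x$ and $Y'$ of $x'$ with errors at most $2\sigma$, such that $Y$ and $Y'$ always have the same shape.
\end{prop}

\begin{proof}
Assume $x_k=0$ and fix a unit vector $e$. Let $Y_i=x_i$ for $i<k$, and $Y_k=\pm\sigma e$ with equal probabilities. For small $\beta>0$, the map $g\cdot z=z/(1+\beta\langle e,z\rangle)$ is a camera for all scenes near $x$. Put $Y'=g\cdot Y$. Then
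\begin{equation*}
\E Y_k'=\frac{-\beta\sigma^2e}{1-\beta^2\sigma^2}=g\cdot(-\beta\sigma^2e),
\end{equation*}
so $Y'$ is an image of $x'=(x_1,\dots,x_{k-1},-\beta\sigma^2e)$.
\end{proof}

As $x$ and $x'$ share their first $d+2$ landmarks, their shapes differ by order $\sigma^2$. Any extrinsic, intrinsic or Procrustes mean of the observed shapes misses one of them by that order, for every $n$.

\section{Confidence sets for at least \texorpdfstring{$2d+3$}{2d+3} landmarks}

In this section, let $k\ge2d+3$. For $\theta\in\R^N$ and disjoint tuples $B,C$, let $\theta(B,C)$ be the corresponding entry, multiplied by the signs of the permutations which sort $B$ and $C$. Given the indices in \eqref{cross} and a tuple $K$ of $d$ further ones, define
\begin{equation*}
\chi^*(\theta)=\frac{\theta(Aai,Kj)\,\theta(Abj,Ki)}{\theta(Aaj,Ki)\,\theta(Abi,Kj)} .
\end{equation*}
The landmarks in $K$ play the part of the spare variables which are used to bypass unknown error variances in factor analysis \citep{AR}.

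\begin{thm}\label{ident}
If $\theta\in L(\xi)$ has no zero entry, then $\chi^*(\theta)=\chi(\xi)$. In particular, $\chi(x)=\chi^*(\E I(Y))$ for every bounded image $Y$ of $x$, and confusable scenes have the same shape.
\end{thm}

\begin{proof}
Write $\theta(B,C)=w_{B\cup C}[B]_\xi[C]_\xi$. The first factors in the numerator and the denominator have the same weight $w$, and so have the second factors. The brackets $[Ki]_\xi$ and $[Kj]_\xi$ cancel as well, which leaves $\chi(\xi)$. By Theorem~\ref{unbiased}, this applies to $\theta=\E I(Y)$ and $\xi=x$.

Finally, the cross ratios determine the shape. Indeed, if the first $p$ landmarks are mapped to the coordinate points of projective space and the next one to $[1:\dots:1]$, then the ratios of the homogeneous coordinates of every other landmark are of the form \eqref{cross}.
\end{proof}

Thus $\hat\chi_n=\chi^*(\bar I_n)$ estimates $\chi(x)$, and $D$ concentrates around this estimate.

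\begin{prop}\label{size}
Let $\hat\kappa$ be the smallest modulus of an entry of $\bar I_n$, and $\rho=\varepsilon\sqrt N/\hat\kappa$.
\begin{enumerate}[(i)]
\item If $\rho<1$, then every cross ratio of every $\xi\in D$ satisfies
\begin{equation*}
\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^2\le\frac{\chi(\xi)}{\hat\chi_n}\le\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2 .
\end{equation*}
\item Let the images be i.i.d., and let $\kappa$ be the smallest modulus of an entry of $\E I(Y)$. Then $\kappa$ is positive and does not depend on the errors, and
\begin{equation*}
\rho\le\frac{2\tau\sqrt N}{\kappa\sqrt{\alpha n}}\quad\text{with probability at least}\quad 1-\frac{4N(\tau^2+4^p)}{n\kappa^2}.
\end{equation*}
\end{enumerate}
\end{prop}

\begin{proof}
For \emph{(i)}, take $\theta\in L(\xi)$ with $\|\theta-\bar I_n\|\le\varepsilon$. Each entry of $\theta$ is that of $\bar I_n$ times a factor in $[1-\rho,1+\rho]$. Now apply Theorem~\ref{ident}.

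For \emph{(ii)}, the claims about $\kappa$ follow from Theorem~\ref{unbiased}. The proof of Corollary~\ref{conf} gives $\E\|I(Y)\|^2\le\tau^2+4^p$. If $\hat\kappa<\kappa/2$, then $\|\bar I_n-\E I(Y)\|>\kappa/(2\sqrt N)$, and Markov's inequality bounds the probability of this event.
\end{proof}

So $D$ has size $O_{\mathbf P}(n^{-1/2})$. For a fixed camera distribution and $\sigma\ge1$, it shrinks to the true shape as soon as $n/\sigma^{4d}\to\infty$.

\section{Confidence sets for fewer landmarks}

We now show that consistent confidence sets do not exist for $k\le2d+2$.

\begin{thm}\label{main}
\begin{enumerate}[(i)]
\item Let $k\le2d+1$. For all sufficiently large $R$, a convex scene has an image consisting of $k$ independent points, uniformly distributed in the ball of radius $R$ around the origin. Hence any two convex scenes are confusable. Moreover, every shape is the shape of a convex scene.
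\item Let $k=2d+2$. If $x$ and $x'$ are confusable, then $I(x)/\|I(x)\|=I(x')/\|I(x')\|$. For convex scenes, the converse holds too.
\item For given $x$, the equation in (ii) admits only finitely many shapes of $x'$. There is a non-empty open set of convex scenes each of which is confusable with a convex scene of different shape.
\end{enumerate}
\end{thm}

In case (i), fix any shape. A confidence set which is valid in our model must contain it with probability at least $1-\alpha$ when the data are uniform noise in a large ball, whatever the sample size.

The first step is to reduce the problem to moments. Let $\M(x)$ be the convex hull of the tensors $\Phi(g\cdot x)$, where $g$ runs through the cameras for $x$.

\begin{lem}\label{noise}
Let $M\in\M(x)$, let $R$ be sufficiently large, and put $s^2=R^2/(d+2)$. Then $x$ has an image whose density with respect to $k$ independent uniform points in the ball of radius $R$ is
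\begin{equation*}
(z_1,\dots,z_k)\mapsto\bigl\langle M,\Phi(z_1/s^2,\dots,z_k/s^2)\bigr\rangle .
\end{equation*}
In particular, $x$ and $x'$ are confusable if $\M(x)$ and $\M(x')$ intersect.
\end{lem}

\begin{proof}
Choose a random camera with finitely many values such that $\E\Phi(g\cdot x)=M$. The uniform distribution on the ball has covariance $s^2$ times the identity. Given $g$, let the $Y_i$ be independent with densities $1+\langle g\cdot x_i,z\rangle/s^2$ with respect to it. These are positive for large $R$, and $\E(Y_i\mid g)=g\cdot x_i$. Their product is $\langle\Phi(g\cdot x),\Phi(z/s^2)\rangle$; now average over $g$.
\end{proof}

This error mechanism is the same for all landmarks and scenes, so it would not help to know it. To find $\M(x)$, we determine its supporting half-spaces. Call a multi-affine function $f$ \emph{non-negative for $x$} if $f(g\cdot x)\ge0$ for all cameras $g$. Let $\partial_af$ be the gradient of $f$ in the $a$-th landmark; it is a function of the other landmarks only.

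\begin{lem}\label{vertex}
Let $x$ be convex, $k$ arbitrary, and $f$ non-negative for $x$. Then for every $a$,
\begin{equation}\label{V}
(\partial_af)\bigl((g\cdot x_i)_{i\ne a}\bigr)=0\quad\text{for all complex $g$ with $g\tilde x_a=0$ and $\ell\tilde x_i\ne0$ for $i\neq a$.}
\end{equation}
\end{lem}

\begin{proof}
By continuity, $f(g\cdot x)\ge0$ holds also for singular real $g$ with all $\ell\tilde x_i>0$. Since $x_a$ is a vertex, the conditions $\ell\tilde x_i>0$, $i\ne a$, define a non-empty open subset of the real vector space $\{g:g\tilde x_a=0\}$. Take $g$ in this set, $z\in\R^d$ and $t>0$, and add $t\tilde z$ to the $0$-th column of $g$. The new matrix sends $x_a$ to $z$, and the images of the other landmarks tend to $g\cdot x_i$ as $t\to0$. So, with the other landmarks fixed at $g\cdot x_i$, the function $f$ is affine and non-negative in $z$, and hence constant. This gives \eqref{V} on the open set. Being a rational identity, it extends to complex $g$.
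\end{proof}

To solve \eqref{V}, we need the following consequence of the theorem of \citet{Yau} and Bochner's method; see \citep{Kob,Bea}.

\begin{thm}[Bochner, Yau]\label{BY}
Let $X$ be a smooth complete intersection of dimension $d\ge2$ in a complex projective space.
\begin{enumerate}[(i)]
\item If its anticanonical bundle is ample, then $X$ has no non-zero holomorphic covariant tensor field of positive degree.
\item If its canonical bundle is trivial, then $X$ has a Ricci-flat K\"ahler metric with holonomy group $\SU(d)$, for which every holomorphic tensor field is parallel.
\end{enumerate}
\end{thm}

For $k=2p$, put $\Delta(g)=(\det g)^2/\prod_{i=1}^k\ell\tilde x_i$. This equals $[B]_{g\cdot x}[B^c]_{g\cdot x}/([B]_x[B^c]_x)$ for any $B$ with complement $B^c$, so it comes from a multi-affine function which is non-negative for $x$. There are essentially no others.

\begin{prop}\label{positive}
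Let $x$ be convex and $f$ non-negative for $x$. If $k<2p$, then $f(g\cdot x)$ is constant. If $k=2p$, then $f(g\cdot x)=c_0+c_1\Delta(g)$ with $c_0,c_1\ge0$.
\end{prop}

\begin{proof}
The condition $g\tilde x_a=0$ is preserved when $m$ is rescaled, and when a multiple of $\ell$ is added to a row of $m$. Hence \eqref{V} passes from $f$ to its homogeneous parts, and to the derivatives $T_jf=\sum_i\partial f/\partial y_{ij}$ along the translations, $j=1,\dots,d$. We prove the following claim by induction on $\delta\ge1$.
\begin{quote}
If $f$ is multi-affine, homogeneous of degree $\delta$ and satisfies \eqref{V}, then $f(g\cdot x)$ is zero for $k<2p$, and a multiple of $\Delta(g)$ for $k=2p$.
\end{quote}
This suffices, since $\Delta$ takes all positive values, which gives the signs of $c_0$ and $c_1$. For $\delta=1$, the gradients are constant, so \eqref{V} gives $f=0$. Let $\delta\ge2$.

\emph{Step 1: translation invariance.} We show that $(T_jf)(g\cdot x)=0$. For $k<2p$, this is the induction hypothesis. For $k=2p$, the hypothesis gives $(T_jf)(g\cdot x)=c\Delta(g)$. Consider the polynomial $F(g)=f(g\cdot x)\prod_i\ell\tilde x_i$, and let $h_t\in\SL(p)$ add $t$ times row $0$ to row $j$. Then
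\begin{equation*}
\frac{d}{dt}\Big|_{t=0}F(h_tg)=c\,(\det g)^2 .
\end{equation*}
The average of $F(hg)$ over $g\in\SU(p)$ is a polynomial in $h$ which is constant on $\SU(p)$, hence on its Zariski closure $\SL(p,\C)$. Averaging the last display therefore gives $c=0$.

\emph{Step 2: the manifold.} We use the Kummer cover of the hyperplanes $\ell\tilde x_i=0$, cf.\ \citep{Hir}. Let $U=\{(\ell\tilde x_i)_i:\ell\in\C^p\}\subset\C^k$ and
\begin{equation*}
X=\bigl\{[z]\in\cp^{k-1}\,:\,(z_1^2,\dots,z_k^2)\in U\bigr\}.
\end{equation*}
Write $U$ as the kernel of a $(k-p)\times k$ matrix $\Gamma$. A non-zero vector in $U$ has at most $d$ zero entries, because $x$ is a scene. Hence any $k-p$ columns of $\Gamma$ are independent, and the Jacobian $2\Gamma\operatorname{diag}(z)$ of the $k-p$ defining quadrics has full rank on $X$. So $X$ is a smooth complete intersection of dimension $d$. By adjunction, its canonical bundle is
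\begin{equation*}
\mathcal O_X\bigl(2(k-p)-k\bigr)=\mathcal O_X(k-2p).
\end{equation*}
Let $\hat X\subset\C^k\setminus\{0\}$ be the cone over $X$. Its tangent space at $z$ is $\{v:(z_iv_i)_i\in U\}$. This contains the $a$-th unit vector whenever $z_a=0$, so the coordinates which vanish at a point are part of a local coordinate system there.

\emph{Step 3: the tensor field.} Given $z\in\hat X$ and tangent vectors $v^1,\dots,v^d$ at $z$, put $v_i=(v^1_i,\dots,v^d_i)$. There is a unique complex matrix $g$ with
\begin{equation*}
\ell\tilde x_i=z_i^2,\qquad m\tilde x_i=z_iv_i\qquad(i=1,\dots,k),
\end{equation*}
and every $g$ with all $\ell\tilde x_i\ne0$ arises in this way. Where no $z_i$ vanishes, define
\begin{equation*}
\varphi(z;v^1,\dots,v^d)=f(g\cdot x)=f(v_1/z_1,\dots,v_k/z_k).
\end{equation*}
Near a point at which only $z_a$ vanishes, $\varphi$ is a holomorphic function plus the term $\langle\partial_af,v_a\rangle/z_a$. Here $\partial_af$ is holomorphic. It vanishes for $z_a=0$ by \eqref{V}, since then $g\tilde x_a=0$. So $\varphi$ is holomorphic near such points. The points where two coordinates vanish have codimension two, whence $\varphi$ is holomorphic everywhere by Hartogs' theorem. (In the language of \citet{Cam}, $f$ defines an orbifold differential of multiplicity two.)

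The function $\varphi$ does not change when $z$ and all $v^j$ are multiplied by the same scalar. By Step~1, it does not change when a multiple of $z$ is added to some $v^j$. It therefore descends to a holomorphic function of $d$ tangent vectors to $X$, homogeneous of degree $\delta$ on each fibre. By polarisation, this is a finite family of holomorphic covariant tensor fields of degree $\delta$.

\emph{Step 4: conclusion.} If $k<2p$, then $\varphi=0$ by Theorem~\ref{BY}(i). Let $k=2p$ and $\varphi\ne0$. By Theorem~\ref{BY}(ii), $\varphi$ is parallel. On each fibre it is thus a polynomial in $d$ vectors of $\C^d$ which is invariant under $\SU(d)$, hence under $\SL(d,\C)$, and so it is a multiple of a power of their determinant. Therefore $\varphi=c\,\omega^r$, where $\omega$ is the holomorphic volume form, $c\ne0$ is constant and $rd=\delta$.

Steps 2 to 4 so far apply also to $[B][B^c]$, which satisfies \eqref{V} and is translation invariant of degree $2d$. So $\Delta$ is a non-zero multiple of $\omega^2$, and $f(g\cdot x)^2$ is a non-zero multiple of $\Delta(g)^r$. Along the hyperplane $\ell\tilde x_1=0$, the rational function $f(g\cdot x)$ has at most a simple pole, while $\Delta^r$ has a pole of order $r\ge1$. Hence $r=2$, which proves the claim.
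\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $V(x)$ be the linear span of $\M(x)$. Since the cameras form an open set, $V(x)$ is also the span of the tensors $g^{\otimes k}\Phi(x)$ over all real matrices $g$, and its complexification contains these tensors for all complex $g$. The affine hull of $\M(x)$ is
\begin{equation*}
\A(x)=\{M\in V(x)\,:\,M_{0\dots0}=1\}.
\end{equation*}
Taking $m=0$ shows that $\Phi(0)=\Phi(0,\dots,0)$ lies in $\A(x)$. For $k=2p$, we regard $\Delta$ as the linear functional on tensors given by $[B][B^c]/([B]_x[B^c]_x)$ for a fixed $B$.

Let $x$ be convex, and suppose that $M\in\A(x)$ is not in the relative interior of $\M(x)$. Then some non-constant affine function on $\A(x)$ is non-negative on $\M(x)$ and non-positive at $M$. By Proposition~\ref{positive}, this forces $k=2p$ and $\Delta(M)\le0$. Thus
\begin{equation}\label{hull}
\M(x)=\A(x)\quad\text{if }k<2p,\qquad\M(x)=\{M\in\A(x):\Delta(M)>0\}\quad\text{if }k=2p .
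\end{equation}

For \emph{(i)}, apply Lemma~\ref{noise} to $M=\Phi(0)$, which gives the constant density. The last statement is the theorem of \citet{Lar}: for $d\ge2$, any $2d+1$ or fewer points in general position in $\R^d$ can be mapped projectively onto the vertices of a convex polytope.

For \emph{(ii)}, necessity follows from Theorem~\ref{unbiased}. For the converse, let $P(x)$ be the average of $g^{\otimes k}\Phi(x)$ over $g\in\SU(p)$. This tensor is real, so it lies in $V(x)$. It is the orthogonal projection of $\Phi(x)$ onto the $\SL(p)$-invariant tensors. By the first fundamental theorem of invariant theory \citep{Weyl}, these are spanned by the tensors representing the products $[B][B^c]$. Hence $P(x)$ is a linear function of $I(x)$, each of the indices $0,\dots,d$ occurs exactly twice in each of its non-zero entries, and $\Delta(P(x))=1$. Since $\Delta(\Phi(0))=0$, we obtain from \eqref{hull} that
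\begin{equation}\label{ray}
\Phi(0)+tP(x)\in\M(x)\qquad\text{for all }t>0 .
\end{equation}
If $I(x')$ is a positive multiple of $I(x)$, then these rays coincide for $x$ and $x'$, and Lemma~\ref{noise} applies.

For \emph{(iii)}, fix $a,b,i,j$ and split the other indices into two $(d-1)$-tuples $A$ and $A'$. Let $\chi_A$ and $\chi_{A'}$ be the two cross ratios \eqref{cross}. The Pl\"ucker relation gives $\chi_A-1=[Aab][Aij]/([Aaj][Abi])$. By pairing complementary brackets, we see that $\chi_A\chi_{A'}$ and $(\chi_A-1)(\chi_{A'}-1)$ are functions of the direction of $I$. So $\chi_A$ is a root of a known monic quadratic, which leaves finitely many shapes.

To find two different ones, we use the Gale transform, cf.\ \citep{DO}. Consider the open set of scenes $x$ whose increasing brackets are all positive. It is non-empty, as it contains increasing points on the curve $(t,\dots,t^d)$. The linear relation among any $p+1\ge4$ of the $\tilde x_i$ has alternating signs, so no landmark is a convex combination of others, and $x$ is convex.

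Take a real matrix $\Gamma$ as in Step~2 and multiply its $i$-th column by $(-1)^i$. By the duality of Pl\"ucker coordinates, the resulting $k$ vectors in $\R^p$ have the increasing brackets $c\,[B^c]_x$ for a constant $c\ne0$. Their minimal relations again alternate, so they satisfy no non-trivial relation with non-negative coefficients, and hence lie in an open half-space. After a change of basis and rescaling by factors $t_i>0$, they are the vectors $\tilde x_i'$ of a convex scene with
\begin{equation*}
[B]_{x'}=c'\,[B^c]_x\prod_{i\in B}t_i .
\end{equation*}
Thus $I(x')$ is a positive multiple of $I(x)$, and $x'$ is confusable with $x$ by (ii). On the other hand, $|\chi_A(x')|=|\chi_{A'}(x)|$. Since $d\ge2$, the tuple $A$ is not empty, and $\chi_A$ depends on the landmarks in $A$ whereas $\chi_{A'}$ does not. So $|\chi_A(x)|\ne|\chi_{A'}(x)|$ outside a proper algebraic subset, and there the shapes of $x$ and $x'$ differ.
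\end{proof}

The errors in Lemma~\ref{noise} are as large as the picture. The next result deals with both ends of the scale. Part (i) shows that the sample size $\sigma^{4d}$ of Proposition~\ref{size} is optimal in the plane. It uses moment matching, as is done for compact groups and Gaussian noise in \citep{BBK}. Part (ii) covers five landmarks in the plane.

\begin{prop}\label{level}
\begin{enumerate}[(i)]
\item Let $d=2$ and let $k$ be arbitrary. For any two convex scenes there are fixed camera distributions and, for all large $\sigma$, images satisfying \eqref{bounds}, such that the total variation distance between i.i.d.\ samples of size $n=o(\sigma^8)$ tends to zero as $\sigma\to\infty$.
\item Let $k=d+3$. For almost every convex scene $x$ there is $c>0$ with the following property. For every $\sigma>0$, all scenes in some neighbourhood of $x$ have images with errors at most $\sigma$ and with one and the same distribution. Under this distribution, $\max_i|Y_i-x_i|\le\sigma$ with probability at least $c$.
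\end{enumerate}
\end{prop}

The last sentence excludes that the errors are made small merely by shrinking the pictures.

\begin{proof}
For \emph{(i)}, let $f=f_0+f_1+f_2+f_3$ be non-negative for $x$, with $f_\delta$ homogeneous of degree $\delta$. Rescaling $m$ by real factors shows that $f_3(g\cdot x)=0$ and that $f_2$ is non-negative for $x$. Write $\partial_af_2=\sum_{i\ne a}H_{ai}y_i$ with matrices $H_{ai}$. Lemma~\ref{vertex} gives
\begin{equation*}
\sum_{i\ne a}\frac{H_{ai}\,m\tilde x_i}{\ell\tilde x_i}=0\qquad\text{whenever }g\tilde x_a=0 .
\end{equation*}
The denominators are pairwise non-proportional linear forms on $\{\ell:\ell\tilde x_a=0\}$, so their reciprocals are linearly independent. Hence all $H_{ai}$ vanish and $f_2=0$. Rescaling once more gives $f_1(g\cdot x)=0$.

As in the proof of \eqref{hull}, there is therefore a camera with finitely many values such that $M_T=\E\bigotimes_{i\in T}g\cdot x_i$ vanishes for $1\le|T|\le3$. Rescale it so that $|g\cdot x_i|\le1$. The image of Lemma~\ref{noise} then satisfies \eqref{bounds} with $\sigma^2=2s^2$. Its $\chi^2$-divergence from the uniform distribution is $\sum_{T\ne\emptyset}|M_T|^2s^{-2|T|}=O(\sigma^{-8})$. For $n$ images, the divergence is $(1+O(\sigma^{-8}))^n-1\to0$. This holds for both scenes, with the same uniform distribution.

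For \emph{(ii)}, assume that $\dim V(x)$ is maximal among all scenes, which holds outside a proper algebraic subset. By \eqref{hull}, there is a finite set $G_0$ of cameras, containing the identity, such that the $\Phi(g\cdot x)$, $g\in G_0$, span $V(x)$ and have $\Phi(0)$ as a convex combination with positive weights. Let $2c$ be the weight of the identity.

The cameras are dense in a convex set on which $g\cdot x$ is continuous. So $G_0$ can be enlarged to a finite set $G$ which is connected when $g$ and $g'$ are joined for $\max_i|g\cdot x_i-g'\cdot x_i|<\sigma/4$. Let $Z_{gi}$ be the set of points of a fine lattice within $\sigma/2$ of $g\cdot x_i$, and put $Z_g=\prod_iZ_{gi}$ and $Z=\bigcup_{g\in G}Z_g$. For a scene $\xi$, let $\mathcal C(\xi)$ be the convex cone generated by the product probability measures whose support is some $Z_g$ and whose mean is $g'\cdot\xi$ for some camera $g'$. Every probability measure in $\mathcal C(\xi)$ is the law of an image of $\xi$ with errors at most $\sigma$; different generators can be given different cameras by rescaling the matrices. Clearly, $\mathcal C(\xi)$ is contained in the space
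\begin{equation*}
W(\xi)=\Bigl\{\text{signed measures }\nu\text{ on }Z\,:\,\int\Phi\,d\nu\in V(\xi)\Bigr\}.
\end{equation*}

We claim that $\mathcal C(x)$ spans $W(x)$. Split the signed measures on $Z_{gi}$ as $O_i\oplus\R^p$, where the second component is $\int\tilde z\,d\nu$. The fully supported probability measures with mean $y_i$ near $g\cdot x_i$ span $O_i\oplus\R\tilde y_i$. For $g'$ near $g$, any $k-1=d+2$ of the points $g'\cdot x_i$ can be moved freely. So the generators on $Z_g$ span every summand of $\bigotimes_i(O_i\oplus\R^p)$ which contains a factor $O_i$, together with the subspace $V(x)$ of the remaining summand. That is, they span all elements of $W(x)$ supported on $Z_g$. If $g$ and $g'$ are joined, then signed measures on $Z_g\cap Z_{g'}$ have arbitrary moments $\int\Phi\,d\nu$. Moving moments along a spanning tree of $G$, we can thus write any element of $W(x)$ as a sum of elements supported on single sets $Z_g$. This proves the claim.

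Take a small element of the relative interior of $\mathcal C(x)$, and add generators on $Z_g$ with means $g\cdot x$, $g\in G_0$, with weights close to those above. In this way we obtain a probability measure $Q$ in the relative interior with $\int\Phi\,dQ=\Phi(0)$ and $Q(Z_{\mathrm{id}})\ge c$. It is a strictly positive combination of finitely many generators which span $W(x)$.

These generators deform continuously into generators of $\mathcal C(\xi)$ for $\xi$ near $x$. Since $\dim W(\xi)\le\dim W(x)$, the deformed generators span $W(\xi)$. Now $Q\in W(\xi)$, because $\Phi(0)\in V(\xi)$. So $Q$ is a combination of the deformed generators with coefficients close to the original ones, and $Q\in\mathcal C(\xi)$.
\end{proof}

\section{Application to spatial scenes}\label{spatial}

An ordinary photograph of a scene in $\R^3$ has only two dimensions. In this section, a camera is therefore a $3\times4$ matrix $g$ of rank three whose top row satisfies $\ell\tilde x_i>0$. Images, now in $(\R^2)^k$, are defined as before. The \emph{centre} of the camera is the vector $c(g)\in\R^4$ of signed $3\times3$ minors, which spans the kernel of $g$. The centre has to move if depth is to be recovered. We call an image \emph{varied} if no non-zero homogeneous polynomial vanishes almost surely at $c(g)$.

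Let $V(\xi)$ be the span of the tensors $g\tilde\xi_1\otimes\dots\otimes g\tilde\xi_k$ over all $3\times4$ matrices; it depends only on the shape of $\xi$. Under \eqref{bounds}, the conditional mean of $\Phi(Y)$ lies in $V(x)$, and its conditional variance in the Euclidean norm is at most $(2+\sigma^2)^k-2^k$. With $\bar\Phi_n$ denoting the sample mean, Markov's inequality shows that
\begin{equation*}
D'=\Bigl\{\text{shapes }\xi\,:\,\dist(\bar\Phi_n,V(\xi))^2\le\frac{(2+\sigma^2)^k-2^k}{\alpha n}\Bigr\}
\end{equation*}
is a $(1-\alpha)$-confidence set for the shape of $x$.

\begin{thm}
\begin{enumerate}[(i)]
\item Let $k\ge36$, and let $Y$ be a bounded varied image of $x$. If $\xi$ has a different shape, then $\E\Phi(Y)\notin V(\xi)$. Hence no image of $\xi$ has the distribution of $Y$, and for i.i.d.\ images, almost surely $\xi\notin D'$ for all large $n$.
\item If $k\le8$, then every convex scene has a varied image consisting of $k$ independent uniform points in any sufficiently large disc around the origin.
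\end{enumerate}
\end{thm}

For the proof, we need the following result of \citet{CH}.

\begin{thm}[Conca, Herzog]\label{CH}
Let $\mathfrak p_1,\dots,\mathfrak p_r$ be ideals generated by linear forms in a real polynomial ring, and $\mathfrak p_A=\sum_{i\in A}\mathfrak p_i$. Then $\mathfrak p_1\cdots\mathfrak p_r=\bigcap_{A\ne\emptyset}\mathfrak p_A^{|A|}$.
\end{thm}

\begin{proof}[Proof of (i)]
There is a set $S$ of six indices on which the shapes of $x$ and $\xi$ differ, namely a frame and one more landmark. Choose $u_i\in\R^2$, $i\in S$, whose two coordinates form a basis of the linear relations among the $\tilde\xi_i$, $i\in S$. Any two $u_i$ are independent, and $\sum_{i\in S}\tilde\xi_i\otimes u_i=0$. Hence the multi-affine function
\begin{equation*}
f(y)=\det(\tilde y_i\otimes u_i)_{i\in S}
\end{equation*}
vanishes at every $g\cdot\xi$; this is a form of the six-point relation of \citet{Quan}. As $f$ is invariant under $\SL(3)$, it is a combination of products of two brackets. By the Cauchy--Binet formula,
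\begin{equation*}
f(g\cdot x)=\frac{q(c(g))}{\prod_{i\in S}\ell\tilde x_i}
\end{equation*}
for a quadratic form $q$ on $\R^4$. We show that $q\ne0$.

First, the six tensors $\tilde x_i\otimes u_i$ are independent. Suppose $\sum_it_i\tilde x_i\otimes u_i=0$ with $t\ne0$. Then at least five $t_i$ are non-zero, so the two coordinates of $(t_iu_i)_i$ span all relations among the $\tilde x_i$. It follows that no $t_i$ vanishes and that the $t_i\tilde x_i$ satisfy the same relations as the $\tilde\xi_i$. The shapes would then agree on $S$.

So these tensors span the kernel of a linear surjection $\pi:\R^4\otimes\R^2\to\R^2$. For $c\ne0$, we have $q(c)=0$ if and only if this kernel meets $c\otimes\R^2$ non-trivially, i.e.\ if and only if the $2\times2$ matrix $\pi(c\otimes\cdot)$ is singular. The members of a linear space of singular $2\times2$ matrices have their images in a common line or share a kernel vector $u$. The former contradicts surjectivity. In the latter case, $\ker\pi$ contains $\R^4\otimes u$ and has dimension two modulo this subspace. But at least five $u_i$ are not parallel to $u$, and the corresponding $\tilde x_i$ span $\R^4$, so that dimension is four. Hence $q\ne0$.

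Now let $T$ be a set of $30$ indices outside $S$. Quartic forms on $\R^4$ have $35$ coefficients, so some quartic $h\ne0$ vanishes at all $\tilde x_i$, $i\in T$. The polynomial $F(g)=(qh^2)(c(g))$ is homogeneous of degree $30$. Let $\mathfrak p_i$ be generated by the three entries of $g\tilde x_i$. We check that $F\in\mathfrak p_A^{|A|}$ for all non-empty $A\subseteq T$.
\begin{itemize}
\item If $A=\{i\}$ and $g\tilde x_i=0$, then $c(g)$ is a multiple of $\tilde x_i$, so $F(g)=0$.
\item If $|A|\in\{2,3\}$, extend $(\tilde x_i)_{i\in A}$ to a basis. In this basis, each $3\times3$ minor contains a column $g\tilde x_i$ with $i\in A$. So $F\in\mathfrak p_A^{10}$.
\item If $|A|\ge4$, then $\mathfrak p_A$ contains all entries of $g$, so $F\in\mathfrak p_A^{30}$.
\end{itemize}
By Theorem~\ref{CH} and its degree, $F$ is a multilinear form in the vectors $g\tilde x_i$, $i\in T$. Thus there is a multi-affine function $f'$ of the landmarks in $T$ with $f'(g\cdot x)=F(g)/\prod_{i\in T}\ell\tilde x_i$.

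The product $ff'$ is multi-affine, and the corresponding linear functional vanishes on $V(\xi)$. On the other hand,
\begin{equation*}
\E(ff')(Y)=\E\,\frac{(qh)^2(c(g))}{\prod_{i\in S\cup T}\ell\tilde x_i}>0,
\end{equation*}
since the image is varied. So $\E\Phi(Y)\notin V(\xi)$. The remaining claims follow from conditional independence, as in Theorem~\ref{unbiased}, and the law of large numbers.
\end{proof}

\begin{proof}[Proof of (ii)]
Consider $4\times4$ cameras first. Put $M=\Phi(0)$ for $k\le7$ and $M=\Phi(0)+P(x)$ for $k=8$. By \eqref{hull} and \eqref{ray}, $M$ lies in the relative interior of $\M(x)$. It is thus the mean of $\Phi(g\cdot x)$ under a compactly supported camera distribution which has a non-zero absolutely continuous part. Delete the last row of the camera. This removes all entries of $M$ in which the index $3$ occurs, and hence all non-zero entries of $P(x)$. What remains is $\Phi(0)$, and the errors constructed in Lemma~\ref{noise} yield the uniform distribution.
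\end{proof}

\section{Discussion and outlook}

Without any model for the errors beyond independence and zero mean, the projective shape of a scene can be recovered exactly when there are at least $2d+3$ landmarks. To do so, the bracket products must be averaged before any ratios are taken; passing to the shape of each image first destroys information which no sample size restores.

The threshold concerns the full model, and restrictions on it may lower the number of landmarks needed. Theorem~\ref{main} uses convex scenes, admits mirror images, and allows errors as large as the picture. Beyond the case $k=d+3$ of Proposition~\ref{level}, we have not determined what is identifiable when the errors are known to be small. For photographs of spatial scenes, the smallest sufficient number of landmarks lies between $9$ and $36$, and its value is open.

Finally, the radius in Corollary~\ref{conf} is conservative and requires a bound on $\sigma$. Since the problem has been reduced to a Euclidean mean, sharper confidence sets such as those of \citet{RM} can be substituted under their assumptions. The efficient way of combining the many choices of the auxiliary landmarks $K$ remains to be found.

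\end{document}
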